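\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Nt}{\widetilde{\mathcal{N}}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ww}{\mathcal{W}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{dfn}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asu}{Assumption}

\begin{document}
\begin{frontmatter}
\title{When one position sensor suffices for robust tracking of generic periodic trajectories in a class of underactuated mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which position sensors allow an underactuated mechanical system to track a trajectory while rejecting constant matched disturbances. The plant is frictionless with a constant input matrix, and plant and sensor are analytic and known. The main result concerns plants with constant inertia and a potential with bounded Hessian that some feedback renders globally contractive in a constant metric. For these plants a sensor, which may be scalar and nonlinear, fails in exactly two cases: it ignores a decoupled subsystem, or it is invariant under a line of translations that preserve the dynamics up to a constant matched force. In these cases no causal controller tracks any trajectory uniformly. Otherwise, generic periodic trajectories are tracked locally at any exponential rate. They are also tracked globally and exponentially, modulo a discrete group of symmetries, by a periodic controller that inverts the measured record. Without disturbances, the actuated positions suffice for every feasible trajectory. A local version of the dichotomy is proved for non-constant inertia, under controllability, non-degeneracy and non-resonance conditions at one equilibrium. The results are illustrated on a chain of pendula.
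\end{abstract}
\begin{keyword}
Nonlinear systems, Port-Hamiltonian systems, Trajectory tracking, Contractive systems, Disturbance rejection, Underactuated systems, Observability.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Contraction offers a way to track trajectories without constructing error dynamics. The timed Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) method of \cite{YY17} assigns a port-Hamiltonian (pH) closed loop that is contractive in a constant metric. Its contraction test was improved in \cite{BOP19}, and \cite{SB26} show that the improved test is exact for a metric common to all admissible energies. In \cite{JBYS23}, the starting point of the present work, dynamic extensions remove the velocities from this design and reject constant matched disturbances, for underactuated systems with constant inertia.

Those controllers still use every position, including the positions of the passive joints. So do the global trackers of \cite{ROS15} and \cite{Lor16}, while the robust design of \cite{DRO17} uses the whole state. Designs with fewer sensors exist for particular structures, e.g., the regulator of \cite{AO93} for flexible joints. This raises the question of how far the removal of sensors can go.

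General output-feedback theorems, such as those of \cite{Cor94}, \cite{ST03} and \cite{ABG24}, do not answer it, because observability is among their hypotheses. The rank test of \cite{HK77} is local and involves Lie derivatives of unbounded order. The results of \cite{Aey81} concern generic sensors rather than a given one. The duality between controllability and observability in \cite{vdS82} concerns the full set of collocated outputs. Symmetry is known to destroy observability, see \cite{MBM21}, and so does decoupling. The issue is whether anything else can, when most degrees of freedom are reached only through a nonlinear potential.

We consider frictionless analytic systems with a constant input matrix. The contributions are the following.
\begin{itemize}
\item For constant inertia and a potential with bounded Hessian, under a Kalman-type coupling condition, we prove that the indistinguishable states are the cosets of one fixed group of translations, as in a linear system. Global observability of the state and the disturbance is then read directly from the potential and the sensor (Proposition \ref{pro:group}).
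\item The coupling condition holds whenever the design conditions of \cite{JBYS23} hold globally. For such systems we obtain a necessary and sufficient condition on the sensor. If it fails, no trajectory is trackable. If it holds, generic periodic trajectories are tracked globally and exponentially modulo discrete symmetries, with the disturbance rejected (Theorem \ref{th:main}). Without disturbances, the actuated positions suffice for all trajectories (Theorem \ref{th:enc}).
\item For arbitrary inertia, under conditions on the linearization at one equilibrium, we prove a local dichotomy of the same form (Theorem \ref{th:var}).
\end{itemize}
In the first two items neither the plant nor the sensor is assumed generic, and the degree of underactuation is arbitrary.

Section \ref{sec:pre} collects standard tools. Section \ref{sec:enc} removes the sensors on the unactuated coordinates, and Section \ref{sec:main} treats arbitrary sensors. Non-constant inertia is studied in Section \ref{sec:var}. An example and the conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

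\textbf{Notation:} The symbols $\nabla$, $\nabla^2$, $D$ and $L_F$ denote gradient, Hessian, Jacobian and Lie derivative. We write $|\cdot|$ for the Euclidean norm, $(a,b)$ for a stacked vector, and $\preceq$ for the order on symmetric matrices. Analytic means real analytic.

\section{Preliminaries}\label{sec:pre}
\subsection{Mechanical systems with a position sensor}
Consider the pH system with state $x=(q,p)\in\Rr^{2n}$
\begin{equation}\label{eq:plant}
\begin{split}
&\dot x=f(x)+B(u+d),\qquad y=\sigma(q),\\
&f=\begin{bmatrix}\nabla_pH\\-\nabla_qH\end{bmatrix},\qquad B=\begin{bmatrix}0\\G\end{bmatrix},\\
&H(q,p)=\tfrac12p^\top M^{-1}(q)p+V(q).
\end{split}
\end{equation}
Here $G\in\Rr^{n\times m}$ is constant with rank $m\ge1$, and $d\in\Rr^m$ is constant and unknown. The inertia matrix $M(q)\succ0$, the potential $V$ and the sensor $\sigma:\Rr^n\to\Rr^\ell$ are analytic. The case $\ell=1$ is allowed. We put $A=Df$ and $R(q,p)=(q,-p)$.

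\begin{dfn}\label{def:track}
A \textit{feasible trajectory} $(x^\star,u^\star)$ is a smooth solution of \eqref{eq:plant} on $[0,\infty)$ with $d=0$. It is \textit{trackable} if there are $\delta>0$ and a causal controller, driven by $y$ alone, with the following property. For $|x(0)-x^\star(0)|+|d|\le\delta$, the closed loop has a unique maximal solution, which is defined for all $t\ge0$ and has a locally integrable input, and $x(t)-x^\star(t)\to0$ uniformly in $(x(0),d)$.
\end{dfn}

The controller may use the model and the desired trajectory. Its dimension and regularity are unrestricted.

\subsection{Indistinguishable states}
Append $\dot d=0$ to \eqref{eq:plant}, and let $F_u$ be the vector field of the extended state $\chi=(x,d)$ for a constant input $u$. Let $\mathcal O$ be the set of functions $L_{F_{u_1}}\cdots L_{F_{u_k}}\sigma_j$, $k\ge0$. We write $\chi\sim\chi'$ if all these functions agree at $\chi$ and $\chi'$. The common kernel of their differentials at $\chi$ is denoted by $\Nt(\chi)$. The next facts are standard, cf.\ \cite{HK77}.

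\begin{Lem}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item The relations $\chi\sim\chi'$ and $\xi\in\Nt(\chi)$ are closed. They are preserved by translations of $d$, by $R$, and by the flow of any locally integrable input, in both time directions, while the solutions exist.
\item If $\chi\not\sim\chi'$, some input produces different outputs. If $\xi\notin\Nt(\chi)$, some input with arbitrarily small duration and $L^1$ norm makes the linearized output from $\xi$ nonzero.
\end{enumerate}
\end{Lem}
\begin{pf}
Compose $\varphi\in\mathcal O$ with flows of constant inputs. The result is analytic in the durations, and its derivatives at zero belong to $\mathcal O$. Taking $\varphi=\sigma_j$ produces all of $\mathcal O$. This proves (ii) and the invariance for piecewise constant inputs. Closedness is clear, and extends the invariance to integrable inputs. Finally, translations of $d$ permute the fields $F_u$, the map $R$ changes their sign, and both preserve $\sigma$. $\blacksquare$
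\end{pf}

In particular, a controller as in Definition \ref{def:track} applies the same input to any two initial conditions $\chi\sim\chi'$ in its $\delta$-ball. Indeed, the input generated from $\chi$ reproduces the same output from $\chi'$, and closed-loop solutions are unique.

An input on $[0,\eta]$ is \textit{universal} if it produces different outputs from every pair $\chi\not\sim\chi'$. We use the following case of a theorem on analytic systems.

\begin{Thm}[\cite{Sus79}]\label{th:suss}
Suppose that the solutions of \eqref{eq:plant} exist for all times. For every $\eta>0$, the universal inputs are dense in $C^\infty([0,\eta],\Rr^m)$.
\end{Thm}

\subsection{Exciting periodic trajectories}
Along a feasible trajectory, define $A^\star(t)=A(x^\star(t))$ and
\begin{equation*}
\tilde A(t)=\begin{bmatrix}A^\star(t)&B\\0&0\end{bmatrix},\qquad C(t)=\begin{bmatrix}D\sigma(q^\star(t))&0&0\end{bmatrix}.
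\end{equation*}

\begin{dfn}
The set $\Pp_T$, with the $C^\infty$ topology, consists of the $T$-periodic feasible trajectories for which $(A^\star,B)$ is controllable on $[0,T]$. Such a trajectory is \textit{exciting} if $(\tilde A,C)$ is observable on $[0,T]$.
\end{dfn}

The next design uses Gramian gains, as in \cite{Che79}.

\begin{pro}\label{pro:local}
For each exciting trajectory and each $\lambda>0$, there are periodic gains $K,L$ and constants $\gamma,\delta>0$ such that the controller with state $\hat\chi=(\hat x,\hat d)$,
\begin{equation}\label{eq:local}
\begin{split}
u&=u^\star-\hat d-K(t)(\hat x-x^\star),\\
\dot{\hat\chi}&=F_u(\hat\chi)+L(t)\big(y-\sigma(\hat q)\big),
\end{split}
\end{equation}
gives $|e(t)|\le\gamma\,\mathrm e^{-\lambda t}|e(0)|$ for every $d$ whenever $|e(0)|\le\delta$, where $e=(x-x^\star,\hat\chi-\chi)$.
\end{pro}
\begin{pf}
Fix $\alpha>\lambda$, and let $\Phi,\tilde\Phi$ be the transition matrices of $A^\star,\tilde A$. The matrices
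\begin{align*}
P(t)&=\int_t^{t+2T}\mathrm e^{2\alpha(t-s)}\Phi(t,s)BB^\top\Phi(t,s)^\top ds,\\
Q(t)&=\int_{t-2T}^t\mathrm e^{2\alpha(s-t)}\tilde\Phi(s,t)^\top C(s)^\top C(s)\tilde\Phi(s,t)\,ds
\end{align*}
are periodic and positive definite, and satisfy
\begin{align*}
\dot P&\succeq A^\star P+PA^{\star\top}+2\alpha P-BB^\top,\\
\dot Q&\preceq-\tilde A^\top Q-Q\tilde A-2\alpha Q+C^\top C.
\end{align*}
Set $K=B^\top P^{-1}$ and $L=Q^{-1}C^\top$. The quadratic forms $P^{-1}$ and $Q$ then decay at rate $2\alpha$ along $A^\star-BK$ and $\tilde A-LC$, respectively. The dynamics of $e$ are periodic and independent of $d$. Their linearization is block triangular with these two diagonal blocks. The claim follows by stability in the first approximation. $\blacksquare$
\end{pf}

\begin{Lem}\label{lem:dense}
\begin{enumerate}[label=(\roman*)]
\item The exciting trajectories are open in $\Pp_T$. Every element of $\Pp_T$ with $\Nt(x^\star(0),0)=\{0\}$ is a limit of exciting trajectories.
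\item If the solutions of \eqref{eq:plant} exist for all times, the trajectories whose input is universal on $[0,T]$ form a dense $G_\delta$ subset of $\Pp_T$.
\end{enumerate}
\end{Lem}
\begin{pf}
Fix an element of $\Pp_T$ and take $\eta>0$ so small that $(A^\star,B)$ is controllable on $[\eta,T]$. Choose $2n$ smooth inputs supported in $(\eta,T)$ whose linearized responses at time $T$ are independent. Any small smooth change of $u^\star$ on $[0,\eta]$ extends to a small periodic one. By the implicit function theorem, adding a small combination of the chosen inputs restores $x(T)=x(0)=x^\star(0)$. Thus every such change is realized by a nearby element of $\Pp_T$.

(i) Openness follows from continuity of the Gramian. Since $\Nt$ vanishes near $(x^\star(0),0)$, Lemma \ref{lem:basic}(ii) allows us to concatenate short inputs, each of which lowers the dimension of the space of initial variations not yet seen in the output. At most $2n+m$ are needed. After smoothing, we obtain $w\in C_c^\infty(0,\eta)$, small in $L^1$, such that the input $u^\star+w$ gives a nonsingular observability Gramian on $[0,\eta]$. The determinant of the Gramian for $u^\star+sw$ is analytic in $s\in[0,1]$. Hence it is nonzero for all small $s>0$.

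(ii) Density follows from Theorem \ref{th:suss} and the first paragraph. The pairs $\chi\not\sim\chi'$ form a countable union of compact sets. Distinguishing all pairs of one compact set is an open condition on the input. $\blacksquare$
\end{pf}

\section{Tracking method without measurements of the unactuated coordinates}\label{sec:enc}
This section introduces the main class of systems and shows that, for $d=0$, their passive joints need no sensors.

\begin{Asu}\label{as:M}
The matrix $M$ is constant and $\nabla^2V$ is bounded.
\end{Asu}

Then $f$ is globally Lipschitz and
\begin{equation*}
A(q)=\begin{bmatrix}0&M^{-1}\\-\nabla^2V(q)&0\end{bmatrix}.
\end{equation*}

\begin{Asu}\label{as:con}
There are constants $W\succ0$ and $\rho,\varepsilon>0$ such that, for all $q\in\Rr^n$,
\begin{equation}\label{eq:lmi}
A(q)W+WA(q)^\top-2\rho BB^\top\preceq-\varepsilon I.
\end{equation}
\end{Asu}

\begin{Lem}\label{lem:source}
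Let Assumption \ref{as:M} hold. Suppose that some static or dynamic feedback yields a closed-loop Jacobian $\mathcal J$ with $\mathcal J\bar W+\bar W\mathcal J^\top\preceq-\bar\varepsilon I$ on the whole state space, for constants $\bar W\succ0$ and $\bar\varepsilon>0$. Then Assumption \ref{as:con} holds.
\end{Lem}
\begin{pf}
Let $W$ be the block of $\bar W$ corresponding to $x$. If $B^\top\zeta=0$, then $\mathcal J^\top(\zeta,0)=(A^\top\zeta,0)$, so that $\zeta^\top(AW+WA^\top)\zeta\le-\bar\varepsilon|\zeta|^2$. Split a general vector along $\ker B^\top\oplus\im B$. Since $A$ is bounded, Young's inequality gives \eqref{eq:lmi} for large $\rho$. $\blacksquare$
\end{pf}

The contraction test of \cite{YY17} produces such a constant metric. Therefore, under Assumption \ref{as:M}, inequality \eqref{eq:lmi} is feasible whenever the conditions of one of the three designs in \cite{JBYS23} hold on the whole state space.

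The next theorem combines the reciprocity of mechanical systems, see \cite{Wil72}, with a separation argument of the type used in \cite{MS14}. Let $\Sigma(q,p)=(p,q)$ and $K_0=\rho B^\top W^{-1}$.

\begin{Thm}\label{th:enc}
Let Assumptions \ref{as:M} and \ref{as:con} hold, with $d=0$ and $y=G^\top q$. For every feasible trajectory, the controller
\begin{equation*}
\begin{split}
u&=u^\star-K_0(\hat x-x^\star),\\
\dot{\hat x}&=f(\hat x)+Bu+\Sigma K_0^\top(y-G^\top\hat q)
\end{split}
\end{equation*}
renders $(x-x^\star,\hat x-x)=0$ globally exponentially stable, with constants independent of the trajectory.
\end{Thm}
\begin{pf}
We have $f(x)-f(x')=\bar A(x-x')$, where $\bar A$ is an average of matrices $A(q)$ and thus satisfies \eqref{eq:lmi}. Hence $e_1=x-x^\star$ and $e_2=\hat x-x$ obey
\begin{equation*}
\begin{split}
\dot e_1&=(\bar A_1-BK_0)e_1-BK_0e_2,\\
\dot e_2&=(\bar A_2-\rho Q_0^{-1}C_0^\top C_0)e_2,
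\end{split}
\end{equation*}
with $C_0=[G^\top\ 0]=B^\top\Sigma$ and $Q_0=\Sigma W\Sigma$. Since $M$ and $\nabla^2V$ are symmetric, $\Sigma\bar A\Sigma=\bar A^\top$. Conjugating \eqref{eq:lmi} by $\Sigma$ gives
\begin{equation*}
\bar A^\top Q_0+Q_0\bar A-2\rho C_0^\top C_0\preceq-\varepsilon I.
\end{equation*}
So $e_2^\top Q_0e_2$ decays exponentially. By \eqref{eq:lmi}, so does $e_1^\top W^{-1}e_1$ when $e_2=0$. For large $\beta$, the form $e_1^\top W^{-1}e_1+\beta e_2^\top Q_0e_2$ is a strict Lyapunov function. $\blacksquare$
\end{pf}

\section{Robust tracking method with an arbitrary position sensor}\label{sec:main}
We now allow any sensor and any constant disturbance. Assumption \ref{as:M} is in force throughout this section. In the proofs we take $M=I$, which is achieved by the change $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$, and $\kappa$ denotes a Lipschitz constant of $f$.

\subsection{A coupling condition}
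\begin{Asu}\label{as:coup}
For every subspace $Y$ with $\im(M^{-1}G)\subseteq Y\subsetneq\Rr^n$, the distance from $M^{-1}\nabla V(q)$ to $Y$ is unbounded as $q$ ranges over $Y$.
\end{Asu}

For quadratic $V$ this is Kalman's controllability condition. It is unaffected by adding to $V$ a term with bounded gradient, such as gravity acting on revolute joints.

\begin{Lem}\label{lem:imp}
Assumption \ref{as:con} implies Assumption \ref{as:coup}. It also implies that there is $T_0$ such that, for $T>T_0$, the set $\Pp_T$ is nonempty and contains all $T$-periodic feasible trajectories.
\end{Lem}
\begin{pf}
Suppose that $Y$ violates Assumption \ref{as:coup}, and let $\Pi$ be the orthogonal projection onto $Y^\perp$. Let $S_r$ be the average of $\nabla^2V$ over a cube of side $r$ in $Y$. Since $\Pi\nabla V$ is bounded on $Y$, integration along the edge directions gives $\Pi S_r|_Y=O(1/r)$. A limit point $S$ of $S_r$, as $r\to\infty$, thus leaves $Y$ and $Y^\perp$ invariant. Inequality \eqref{eq:lmi} passes to averages and limits, so $\ddot q=-Sq+Gu$ is stabilizable. But its $Y^\perp$ component is unactuated and undamped, a contradiction.

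Next, suppose that $(A^\star,B)$ is not controllable on $[0,T]$. Then some $\zeta\ne0$ satisfies $\dot\zeta=-A^{\star\top}\zeta$ and $B^\top\zeta=0$ there. From \eqref{eq:lmi} and $RAR=-A$,
\begin{equation*}
\tfrac{d}{dt}\,\zeta^\top W\zeta\ge0,\qquad \tfrac{d}{dt}\,\zeta^\top RWR\zeta\le-\varepsilon|\zeta|^2.
\end{equation*}
Let $w_-\le w_+$ be the extreme eigenvalues of $W$. The first inequality gives $|\zeta(t)|^2\ge(w_-/w_+)|\zeta(0)|^2$. The second then gives $T\le T_0\triangleq w_+^2/(\varepsilon w_-)$. Finally, for any smooth $T$-periodic $v$, the feedback $u=-K_0x+v(t)$ makes the period map a contraction. Its fixed point is a periodic feasible trajectory. $\blacksquare$
\end{pf}

\subsection{Translations in vanishing time}
Let $\phi_t^w$ be the flow of $f+(0,w)$, for $w\in\Rr^n$. A \textit{word} is a finite composition of maps $\phi_{t_j}^{w_j}$ with $w_j\in\im G$ and $t_j\in\Rr$. Its \textit{length} is $\sum_j|t_j|$. Negative times are admitted because words serve only in the analysis, where Lemma \ref{lem:basic} permits them.

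The following lemma is the key step. Enlarging a system by limits of fast motions is the idea behind the Lie saturate of \cite{JK85}. Here the new directions come from the force at infinity.

\begin{Lem}\label{lem:trans}
Under Assumption \ref{as:coup}, every translation of $\Rr^{2n}$ is a locally uniform limit of words whose lengths tend to zero.
\end{Lem}
\begin{pf}
Let $\Ww_\tau$ be the closure, under locally uniform convergence, of the words of length at most $\tau$. By Gronwall's inequality, $\Psi-\mathrm{id}$ has Lipschitz constant at most $\mathrm e^{\kappa\tau}-1$ for every $\Psi\in\Ww_\tau$, however large the inputs are. In particular, $\Ww_\tau\circ\Ww_{\tau'}\subseteq\Ww_{\tau+\tau'}$.

Write $\theta_\xi(x)=x+\xi$ and define
\begin{align*}
E&=\{\xi:\ \theta_\xi\in\Ww_\tau\text{ for all }\tau>0\},\\
Y&=\{w:\ (0,sw)\in E\text{ for all }s\in\Rr\}.
\end{align*}
The set $E$ is closed under addition, so $Y$ is a subspace. By the Lipschitz bound, $\xi\in E$ as soon as there are $\Psi_k\in\Ww_{\tau_k}$ with $\tau_k\to0$ and $\Psi_k(0)\to\xi$. Moreover, $\phi_t^w\in\Ww_{2|t|}$ for $w\in\im G\cup Y$. For $w\in Y$ this follows from the product formula
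\begin{equation*}
\phi_t^w=\lim_{j\to\infty}\big(\theta_{(0,tw/j)}\circ\phi^0_{t/j}\big)^j.
\end{equation*}

\textit{Claim.} Let $\pm x_k\in E$, $w_k\in\im G\cup Y$ and $v_k=f(x_k)+(0,w_k)$. If $|v_k|\to\infty$ and $v_k/|v_k|\to v$, then $\Rr v\subseteq E$.

To see this, fix $s\ne0$ and put $t_k=s/|v_k|$. The map $\Psi_k=\theta_{-x_k}\circ\phi_{t_k}^{w_k}\circ\theta_{x_k}$ belongs to $\Ww_{4|t_k|}$. Gronwall's inequality gives
\begin{equation*}
|\Psi_k(0)-t_kv_k|\le|s|\big(\mathrm e^{\kappa|t_k|}-1\big).
\end{equation*}
Hence $\Psi_k(0)\to sv$, and the claim follows.

We apply the claim three times. First, $x_k=0$ and $w_k=kw$, with $0\ne w\in\im G$, give $\im G\subseteq Y$. Second, $x_k=(0,kw)$ and $w_k=0$, with $0\ne w\in Y$, give $Y\times\{0\}\subseteq E$.

Third, suppose that $Y\ne\Rr^n$. Assumption \ref{as:coup} provides $q_k\in Y$ such that the component of $\nabla V(q_k)$ orthogonal to $Y$ tends to infinity. Take $x_k=(q_k,0)$, and let $w_k$ be the orthogonal projection of $\nabla V(q_k)$ onto $Y$. Along a subsequence, $v=(0,b)$ with a unit vector $b\perp Y$. The claim gives $b\in Y$, which is impossible. Therefore $Y=\Rr^n$ and $E=\Rr^{2n}$. $\blacksquare$
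\end{pf}

\subsection{What a sensor cannot see}
Let $\Lambda$ be the set of $a\in\Rr^n$ for which there is $c(a)\in\Rr^m$ such that, for all $q$,
\begin{equation}\label{eq:Lambda}
\sigma(q+a)=\sigma(q),\quad\nabla V(q+a)=\nabla V(q)+Gc(a).
\end{equation}
It is a closed subgroup, and $c(a)$ is unique and continuous in $a$. If $x(t)$ solves \eqref{eq:plant} with disturbance $d$, then $x(t)+(a,0)$ solves it with disturbance $d+c(a)$ and the same input and output. Consider the following conditions.
\begin{itemize}
\item[\textbf{C1.}] No nonzero subspace $N\subseteq\Rr^n$ satisfies, for all $q$,
\begin{equation*}
M^{-1}\nabla^2V(q)N\subseteq N,\qquad D\sigma(q)N=\{0\}.
\end{equation*}
\item[\textbf{C2.}] The group $\Lambda$ is discrete, that is, it contains no line.
\end{itemize}

\begin{pro}\label{pro:group}
Under Assumption \ref{as:coup}, there is a closed subgroup $\Gamma$ of $\Rr^{2n+m}$ such that $\chi\sim\chi'$ if and only if $\chi'-\chi\in\Gamma$. If \textbf{C1} and \textbf{C2} hold, then
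\begin{equation}\label{eq:Gamma}
\Gamma=\{(a,0,c(a)):\ a\in\Lambda\},
\end{equation}
and $\Nt(\chi)=\{0\}$ for every $\chi$.
\end{pro}
\begin{pf}
Suppose that $(x,0)\sim(x+\xi,c)$, and let $x'$ be arbitrary. By Lemma \ref{lem:trans}, there are words with lengths tending to zero that carry $x$ to points converging to $x'$. Apply the same inputs and durations to $(x+\xi,c)$. The difference $e$ of the two plant states obeys $|\dot e|\le\kappa|e|+|Gc|$, because the inputs cancel. Its final value therefore tends to $\xi$. Lemma \ref{lem:basic}(i) gives $(x',d)\sim(x'+\xi,d+c)$ for all $x'$ and $d$. Thus $\sim$ is a closed equivalence relation that is invariant under translations, and the class $\Gamma$ of the origin is a closed subgroup.

The same argument, applied to the linearized equation, shows that $\Nt$ is a constant subspace. The functions in $\mathcal O$ are constant along it, so $\Nt\subseteq\Gamma$.

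The identity component $\Gamma_0$ of $\Gamma$ is a subspace, and it is invariant under $R$. Hence its elements with zero last component form a product $N_q\times N_p\times\{0\}$. Let $(a,b,c)\in\Gamma$. Two solutions with the same input that initially differ by $(a,b,c)$ keep their difference in $\Gamma$. The derivative of the difference then lies in $\Gamma_0$. Consequently, for all $q$,
\begin{equation}\label{eq:rel}
\begin{split}
&\sigma(q+a)=\sigma(q),\qquad b\in N_q,\\
&\nabla V(q+a)-\nabla V(q)-Gc\in N_p.
\end{split}
\end{equation}
Applying \eqref{eq:rel} to $(0,b,0)$ with $b\in N_p$ gives $N_p\subseteq N_q$. Applying it to $(sa,0,0)$ with $a\in N_q$, and differentiating at $s=0$, gives $\nabla^2V(q)N_q\subseteq N_p$ and $D\sigma(q)N_q=\{0\}$.

Now \textbf{C1} forces $N_p=\{0\}$. Then \eqref{eq:rel} shows that $N_q\subseteq\Lambda$, so \textbf{C2} forces $N_q=\{0\}$. With this, \eqref{eq:rel} is one inclusion in \eqref{eq:Gamma}. The other was noted after \eqref{eq:Lambda}. Since $\Gamma$ is discrete, $\Nt=\{0\}$. $\blacksquare$
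\end{pf}

\subsection{Main result}
\begin{Thm}\label{th:main}
Consider \eqref{eq:plant} under Assumption \ref{as:M}.
\begin{enumerate}[label=(\roman*)]
\item If \textbf{C1} or \textbf{C2} fails, no feasible trajectory is trackable.
\item Let Assumption \ref{as:coup}, \textbf{C1} and \textbf{C2} hold. Then the exciting trajectories are open and dense in every $\Pp_T$. The controller \eqref{eq:local} tracks each of them locally, at any prescribed exponential rate, and rejects $d$.
\item Let Assumption \ref{as:con}, \textbf{C1} and \textbf{C2} hold, and let $T>T_0$. For each trajectory in a dense $G_\delta$ set of $T$-periodic feasible trajectories, there are $\gamma,\lambda>0$ and a periodic causal controller, driven by $y$ alone, such that
\begin{equation}\label{eq:global}
\begin{split}
&\dist\big(x(t)-x^\star(t),\Lambda\times\{0\}\big)\\
&\qquad\le\gamma\,\mathrm e^{-\lambda t}\big(|x(0)-x^\star(0)|+|d-\hat d_0|\big)
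\end{split}
\end{equation}
for all $x(0)$, all $d$, and all initial disturbance estimates $\hat d_0$.
\end{enumerate}
In particular, under Assumptions \ref{as:M} and \ref{as:con}, a trackable trajectory exists if and only if \textbf{C1} and \textbf{C2} hold.
\end{Thm}
\begin{pf}
(i) Let $N$ violate \textbf{C1}. The symmetric matrices $\nabla^2V(q)$ also preserve $N^\perp$. Writing $q=(q_1,q_2)\in N^\perp\times N$, we get $V=V_1(q_1)+V_2(q_2)$ and $\sigma=\sigma(q_1)$. Initial conditions that differ only in $(q_2,p_2)$ thus receive the same input. Under this input the flow of $(q_2,p_2)$ preserves volume. A ball of such initial conditions cannot converge uniformly to one trajectory.

If \textbf{C2} fails, there are nonzero $a\in\Lambda$ with $(a,c(a))$ arbitrarily small. They yield two closed-loop solutions that differ by $(a,0)$ for all time.

(ii) Combine Proposition \ref{pro:group}, Lemma \ref{lem:dense}(i) and Proposition \ref{pro:local}.

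(iii) By Lemmas \ref{lem:imp} and \ref{lem:dense}(ii), we may assume that $u^\star$ is universal on $[0,T]$, and Proposition \ref{pro:group} applies. We alternate observation and control, as in \cite{Cor94} and \cite{ST03}. Let $J\ge2$ be an integer and $t_k=kJT$. On $[t_k,t_{k+1})$ the controller acts as follows.
\begin{enumerate}[label=(\alph*)]
\item It applies $u=u^\star-\hat d_k$ for one period and records $y$. The record determines the coset $(x(t_k),d)+\Gamma$, since the plant behaves as if it had input $u^\star$ and disturbance $d-\hat d_k$.
\item It selects, with a fixed rule for ties, a point $(\bar x(t_k),\hat d_{k+1})$ of this coset nearest to $(x^\star(t_k),\hat d_k)$. From that point it computes the solution $\bar x(t)$ of \eqref{eq:plant} with disturbance $\hat d_{k+1}$ and the applied input.
\item It applies $u=u^\star-\hat d_{k+1}-K_0(\bar x-x^\star)$ on $[t_k+T,t_{k+1})$.
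\end{enumerate}
Let $r_k$ be the minimal distance in (b). By \eqref{eq:Gamma}, throughout the cycle $(\bar x(t),\hat d_{k+1})-(x(t),d)$ is a fixed element of $\Gamma$. During (a), Gronwall's inequality bounds $|\bar x-x^\star|$ by a fixed multiple of $r_k$. During (c), $\bar x-x^\star$ decays exponentially by \eqref{eq:lmi}. Hence, with $\gamma_0,\lambda_0>0$ independent of $J$ and $k$,
\begin{equation*}
|\bar x(t)-x^\star(t)|\le\gamma_0\mathrm e^{-\lambda_0(t-t_k)}r_k,\qquad t_k\le t\le t_{k+1}.
\end{equation*}
The final value of $(\bar x,\hat d_{k+1})$ competes in the next minimization. So $r_{k+1}\le\gamma_0\mathrm e^{-\lambda_0JT}r_k\le r_k/2$ for large $J$. The left side of \eqref{eq:global} is at most $|\bar x(t)-x^\star(t)|$, and $r_0\le|x(0)-x^\star(0)|+|d-\hat d_0|$. This proves \eqref{eq:global}.

The last assertion follows from (i), (ii) and Lemma \ref{lem:imp}. $\blacksquare$
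\end{pf}

\begin{Cor}\label{cor:any}
Let Assumptions \ref{as:M} and \ref{as:con} hold. Suppose that the matrices $M^{-1}\nabla^2V(q)$ have no common invariant subspace besides $\{0\}$ and $\Rr^n$, and that $\nabla^2V(q)a$ is non-constant for every $a\ne0$. Then the conclusions of Theorem \ref{th:main}(ii) and (iii) hold for every non-constant analytic sensor.
\end{Cor}
\begin{pf}
Only $N=\Rr^n$ could violate \textbf{C1}, and then $\sigma$ would be constant. If $\Rr a\subseteq\Lambda$, differentiating \eqref{eq:Lambda} along this line shows that $\nabla^2V(q)a$ is constant. $\blacksquare$
\end{pf}

\begin{rem}
The group $\Lambda$ cannot be removed from \eqref{eq:global}, because solutions related by \eqref{eq:Lambda} have the same input and output. The controller in (iii) stores one period of $y$ and inverts it exactly. No claim is made about its computational cost or its sensitivity to noise.
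\end{rem}

\begin{rem}
Motion is what allows one sensor to identify several disturbances. At an equilibrium $\dim\ker\tilde A\ge m$, so a constant trajectory is never exciting when $\ell<m$. Under the hypotheses of (iii), arbitrarily small oscillations around it are exciting.
\end{rem}

\begin{rem}
Without Assumption \ref{as:coup}, further obstructions appear. Take $M=I$, $G=[0,0,1]^\top$, $\sigma=q_1^2+q_2^2$ and $V=\frac12\sigma+\mathrm e^{-\sigma}(q_1\cos q_3+q_2\sin q_3)$. Assumption \ref{as:M}, \textbf{C1} and \textbf{C2} hold. However, rotating $(q_1,q_2)$ by an angle $s$ and adding $s$ to $q_3$ maps solutions to solutions with the same input and output. Hence no trajectory is trackable.
\end{rem}

\section{Robust tracking method for non-constant inertia}\label{sec:var}
This section drops Assumptions \ref{as:M}--\ref{as:coup}. Information at infinity is replaced by the symplectic structure and by information at one equilibrium $x_0=(q_0,0)$, where $\nabla V(q_0)\in\im G$. Let $S_0=\nabla^2V(q_0)$, $M_0=M(q_0)$ and $A_0=A(x_0)$. The eigenvalues of $A_0$ are denoted by $\pm\mu_1,\dots,\pm\mu_n$.

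\begin{Asu}\label{as:eq}
\begin{enumerate}[label=(\roman*)]
\item The pair $(A_0,B)$ is controllable.
\item $\ker S_0\cap\ker D\sigma(q_0)=\{0\}$.
\item Either no nonzero $\mu_k$ equals $\pm\mu_i\pm\mu_j$ with $i,j,k$ distinct, or $\sigma$ is a linear function of $G^\top q$.
\end{enumerate}
\end{Asu}

The linearization need not be observable. Item (ii) is void if $S_0$ is invertible, and (iii) is void if $n\le2$. Let $\mathcal X$ be the orbit of $x_0$ under the flows of $f+Bu$, for constant $u$ and both time directions. It is open by (i). The counterparts of \textbf{C1} and \textbf{C2} are as follows.
\begin{itemize}
\item[\textbf{C3.}] There are no local canonical coordinates at $x_0$, split into two canonical groups $x_1$ and $x_2$ with $x_2$ nonempty, in which
\begin{equation*}
\begin{split}
&H=H_1(x_1)+H_2(x_2),\\
&G^\top q=h_1(x_1)+h_2(x_2),\qquad\sigma=\sigma(x_1).
\end{split}
\end{equation*}
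\item[\textbf{C4.}] There is no analytic vector field $Z\not\equiv0$ near $x_0$ such that, for some $c\in\Rr^m$ and all $u$,
\begin{equation}\label{eq:sym}
DZ\,(f+Bu)=AZ+Bc,\qquad L_Z\sigma=0.
\end{equation}
\end{itemize}
Thus \textbf{C3} excludes a parallel connection of two lossless pH systems, one of which is unmeasured. Condition \textbf{C4} excludes a continuous symmetry, possibly shifting $d$, that leaves the sensor unchanged.

\begin{Thm}\label{th:var}
Consider \eqref{eq:plant} under Assumption \ref{as:eq}.
\begin{enumerate}[label=(\roman*)]
\item If \textbf{C3} and \textbf{C4} hold, the exciting trajectories are open and dense among the elements of $\Pp_T$ that lie in $\mathcal X$. The controller \eqref{eq:local} tracks each of them locally, at any prescribed exponential rate, and rejects $d$.
\item Otherwise, no feasible trajectory that stays in a compact subset of $\mathcal X$ is trackable.
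\end{enumerate}
\end{Thm}
\begin{pf}
By Lemma \ref{lem:basic}, $\Nt$ does not depend on $d$. Let $\Nn(x)=\{\xi:(\xi,0)\in\Nt(x,0)\}$. Both distributions are invariant under the flows, so they have constant rank over $\mathcal X$. As kernels of differentials of analytic functions, they are analytic and integrable there. The flows also preserve the symplectic form $\omega$.

\textit{Step 1: $\Nn$ is symplectic.} The space $\Nn(x_0)$ is invariant under $R$ and $A_0$. Hence it is a product $N_q\times N_p$, with
\begin{equation*}
M_0^{-1}N_p\subseteq N_q\subseteq\ker D\sigma(q_0),\qquad S_0N_q\subseteq N_p.
\end{equation*}
By Assumption \ref{as:eq}(ii), $S_0$ is injective on $N_q$. Counting dimensions gives $N_p=M_0N_q$. Thus $A_0$ is invertible on $\Nn(x_0)$, and $\omega$ is nondegenerate on it because $M_0\succ0$. By invariance, $\Nn$ and its $\omega$-orthogonal $\mathcal H$ are complementary on all of $\mathcal X$.

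\textit{Step 2: $\mathcal H$ is integrable.} The Lie bracket of two sections of $\mathcal H$, projected onto $\Nn$, defines a tensor $\Omega:\bigwedge^2\mathcal H\to\Nn$. It is preserved by the flows, so at $x_0$ it intertwines the actions of $A_0$. On $\Nn(x_0)$ the eigenvalues are $\pm\mu_k\ne0$, with $k$ in some index set $\mathcal I$. On $\bigwedge^2\mathcal H(x_0)$ they are $0$ and $\pm\mu_i\pm\mu_j$, with distinct $i,j\notin\mathcal I$. In the first case of Assumption \ref{as:eq}(iii) these spectra are disjoint. Hence $\Omega$ vanishes at $x_0$, and therefore on $\mathcal X$.

In the second case, consider the Lie algebra generated by $H$ and the entries of $G^\top q$ under the Poisson bracket. The functions $\varphi(\cdot,0)$, $\varphi\in\mathcal O$, span the ideal generated in it by the entries of $\sigma$. This span is closed under brackets, and its Hamiltonian vector fields span $\mathcal H$. So $\mathcal H$ is again integrable.

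\textit{Step 3: proof of (i).} Suppose that $\Nn\ne\{0\}$. Choose local coordinates with $\Nn=\ker dx_1$ and $\mathcal H=\ker dx_2$. The form $\omega$ is closed and has no mixed terms, so $\omega=\omega_1(x_1)+\omega_2(x_2)$. By Darboux's theorem each group can be made canonical. The fields $f+Bu$ preserve both foliations, so their $x_i$-components depend only on $x_i$. Their Hamiltonians $H-u^\top G^\top q$ are therefore sums of a function of $x_1$ and a function of $x_2$. Since $\sigma$ is constant along $\Nn$, this contradicts \textbf{C3}.

Hence $\Nn=\{0\}$, and $(\xi,c)\mapsto c$ is injective on $\Nt(x,0)$. Its image is the same for all $x\in\mathcal X$, because the flows do not change $c$. If the image contains some $c\ne0$, there is a unique $Z(x)$ with $(Z(x),c)\in\Nt(x,0)$. This field is analytic. By invariance and uniqueness it satisfies \eqref{eq:sym}, and $Z\not\equiv0$ since $Bc\ne0$. This contradicts \textbf{C4}. Therefore $\Nt=\{0\}$ over $\mathcal X$, and Lemma \ref{lem:dense}(i) and Proposition \ref{pro:local} apply.

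\textit{Step 4: proof of (ii).} If \textbf{C3} fails, the $x_2$-directions belong to $\Nn$. If \textbf{C4} fails, the field $(Z,c)$ commutes with every $F_u$ and annihilates $\sigma$, so it belongs to $\Nt$. In both cases $\Nt\ne\{0\}$ over $\mathcal X$. Assume that $x^\star$ is trackable and stays in a compact subset of $\mathcal X$.

Suppose first that $\Nn$ has rank $2r>0$. Take a small disc $\mathcal D$ in its leaf through $x^\star(0)$. With $d=0$, all points of $\mathcal D$ receive the same input. The corresponding flow maps $\mathcal D$ to embedded discs $\mathcal D_t$ tangent to $\Nn$, and preserves the volume $\int|\omega^r|$, which is positive by Step 1. Cover the compact set by finitely many foliation charts. For large $t$, the connected set $\mathcal D_t$ lies in a single plaque of one chart, and its diameter tends to zero. Its volume then tends to zero, a contradiction.

Suppose finally that $\Nn=\{0\}$. The leaf of $\Nt$ through $(x^\star(0),0)$ then contains arbitrarily close points $(x'(0),d')$ with $d'\ne0$. The solutions $x$ and $x'$ from these two points receive the same input, and both approach the bounded trajectory $x^\star$. Hence $p'-p\to0$, while $\dot p'-\dot p\to Gd'\ne0$. This is impossible. $\blacksquare$
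\end{pf}

\begin{rem}
The ball-on-wheel system of \cite{JBYS23} has a bounded potential force, so it violates Assumption \ref{as:coup}. Theorem \ref{th:var} applies to it for every sensor whose derivative with respect to the wheel angle is nonzero at some equilibrium.
\end{rem}

\section{Example}\label{sec:ex}
Consider $n$ pendula on a common axis, coupled by torsional springs. With $k,g>0$, let $M=I$ and
\begin{equation*}
V(q)=\frac k2\sum_{i=1}^{n-1}(q_{i+1}-q_i)^2+g\sum_{i=1}^n(1-\cos q_i).
\end{equation*}
Motors act on the first pendulum and on any subset of the others, each with an unknown torque bias. Assumption \ref{as:M} holds.

To verify Assumption \ref{as:con}, order the states as $q_n,p_n,\dots,q_1,p_1$. Then $A=A_c+A_l(q)$, where $A_c$ consists of a constant superdiagonal with nonzero entries, and $A_l$ is bounded and lower triangular. The first motor acts along the last basis vector $b$. Choose $K_c$ such that $A_c-bK_c$ is Hurwitz. After scaling the states by $\operatorname{diag}(1,r^{-1},\dots,r^{1-2n})$, a linear feedback gives the Jacobian $r(A_c-bK_c)+O(1)$, uniformly in $q$. For large $r$, Lemma \ref{lem:source} applies.

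The differences of the Hessians of $V$ span all diagonal matrices. Hence $\nabla^2V(q)a$ is constant only for $a=0$, and every common invariant subspace is spanned by coordinate vectors. The springs then force such a subspace to be $\{0\}$ or $\Rr^n$. By Corollary \ref{cor:any}, every non-constant analytic sensor suffices. It may be the angle of any one pendulum, or merely its height $1-\cos q_j$. Since $\Lambda\subseteq2\pi\mathbb Z^n$, generic $T$-periodic trajectories, $T>T_0$, are tracked globally and exponentially up to full turns. With one motor and $\sigma=q_j$, we have $\Lambda=\{0\}$.

The nonlinearity is essential here. Let $n=3$ and $\sigma=q_2$. In the small-angle model, where $1-\cos q_i$ is replaced by $q_i^2/2$, the line spanned by $(1,0,-1)$ violates \textbf{C1}. No trajectory of that model is trackable, although the same sensor suffices for the true pendula.

\section{Conclusion}\label{sec:con}
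We have characterized the position sensors that permit robust tracking for analytic frictionless systems with constant inertia and input matrices and bounded Hessian, whenever feedback can make them globally contractive in a constant metric. The only obstructions are an unmeasured decoupled subsystem and an unmeasured line of translations. In their absence, generic periodic trajectories are tracked globally modulo discrete symmetries, even from a scalar measurement. For non-constant inertia the result is local, and we do not know whether items (ii) and (iii) of Assumption \ref{as:eq} can be removed. A smooth finite-dimensional controller achieving \eqref{eq:global} also remains to be found.

\end{document}
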